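# A One-Potential Proof of the Convergence and Critical Batch Size Theorems for GANs with Two Time-Scale Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato and Iiduka bounded the variational inequality error of generative adversarial networks (GANs) trained by a two time-scale update rule (TTUR) with constant learning rates, and deduced that a critical batch size exists. We derive both their finite-time and their asymptotic bound, with the same assumptions and constants, from one inequality for one bounded potential. The proof needs no auxiliary lemma, no summation by parts, and no argument by contradiction. Their two batch size theorems then follow by elementary algebra. Their convergence theorem also contains an assertion about accumulation points, which the batch size theorems do not use. That assertion is false as stated. We give a counterexample and, for jointly continuous gradients, prove the assertion in exactly the parameter range where it is valid.

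## 1 Introduction

### 1.1 Background

TTUR (Heusel et al., 2017) gives the generator and the discriminator of a GAN separate learning rates. Sato and Iiduka (2023) analyzed it with constant rates for a family of methods modeled on Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018). Their main result, Theorem 3.1, bounds the lower limit and the running average of a variational inequality error for each player.

Their Theorems 3.2 and 3.3 turn the second bound into a sufficient number of steps $N(b)$ for batch size $b$, and minimize the stochastic first-order oracle (SFO) complexity $N(b)b$. The single-player predecessors of these results are due to Iiduka (2020; 2021).

### 1.2 Motivation

The proof by Sato and Iiduka uses four lemmas per player. It tracks a squared distance in a metric that grows with time, and this growth creates an error at every step. The errors are handled twice: by summation by parts for the running average, and by a limiting argument inside a proof by contradiction for the lower limit.

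Summation by parts is the standard treatment of a growing metric in regret analysis (Zinkevich, 2003; Duchi et al., 2011; Reddi et al., 2018). Alacaoglu et al. (2020) improved the handling of momentum through an additional decomposition, but kept this step. Our aim is to choose a potential for which the error never appears.

### 1.3 Contribution

#### 1.3.1 One inequality for both convergence bounds

Let $k_{n,i}$ be the reciprocal of the effective step size in coordinate $i$, and let $D$ bound $(x_{n,i}-x_i)^2$. In place of the weighted distance, we track the weighted *slack*

$$
\Phi_n=\sum_i k_{n,i}\bigl(D-(x_{n,i}-x_i)^2\bigr).
$$

Growth of the weights can only increase $\Phi_n$. This is the favorable direction, so the growth can be discarded. The learning rate, the preconditioner, and the bias correction are all absorbed in $k_{n,i}$. The bound on the average then telescopes, and it implies the bound on the lower limit. Appendix A.1 contains the whole proof.

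Potential functions are a familiar way to organize such arguments (Bansal & Gupta, 2019), and ours builds the classical summation by parts into its definition. The expansion of the square and the moment estimates for the momentum are standard and are also used by Sato and Iiduka. The simplification comes from the choice of $\Phi_n$ and from deducing one bound from the other.

#### 1.3.2 Correction of the assertion on accumulation points

Theorem 3.1(i) of Sato and Iiduka ends with a bound on the gradient norm at an accumulation point. This is the only part of their Theorems 3.1–3.3 that we do not prove as stated, because a quadratic example refutes it (Section 4.1). Proposition 4.1 gives a corrected inequality with the best possible factor. Their approximate estimates of the critical batch size (their Proposition 3.4) and their experiments are outside our scope.

## 2 Mathematical Preliminaries

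### 2.1 Assumptions

Let $L_G$ and $L_D$ be the two losses, and let $z_n=(\theta_n,w_n)\in\mathbb R^\Theta\times\mathbb R^W$ be the iterates. Each result applies to either player through Table 1.

**Table 1.** Our notation and that of Sato and Iiduka (2023).

| Here | Generator | Discriminator |
|---|---|---|
| $x_n,\ d$ | $\theta_n,\ \Theta$ | $w_n,\ W$ |
| $F$ | $\nabla_\theta L_G$ | $\nabla_w L_D$ |
| $g_n$ | $\nabla L_{G,\mathcal S_n}(\theta_n)$ | $\nabla L_{D,\mathcal R_n}(w_n)$ |
| $\alpha,\ \beta,\ \gamma$ | $\alpha^G,\ \beta_1^G,\ \gamma^G$ | $\alpha^D,\ \beta_1^D,\ \gamma^D$ |
| $\sigma,\ M$ | $\sigma_G,\ M_G$ | $\sigma_D,\ M_D$ |
| $h,\ H$ | $h_{0,*}^G,\ H^G$ | $h_{0,*}^D,\ H^D$ |
| $D(x)$ | $\mathrm{Dist}(\theta)$ | $\mathrm{Dist}(w)$ |

Let $\mathcal F_n$ be the history before the player's $n$th mini-batch is drawn; it includes $z_n$. Relations between random variables hold almost surely. All assumptions are those of Sato and Iiduka and are imposed on both players.

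**Assumption 2.1.**

- **(S1)** The player's loss is continuously differentiable in that player's own variable.
- **(S2)** Given $\mathcal F_n$, a stochastic gradient has mean $F(z_n)$ and mean squared error at most $\sigma^2$.
- **(S3)** The vector $g_n$ is the average of $b$ conditionally independent stochastic gradients.

Independence serves only to bound the mean squared error of $g_n$ by $\sigma^2/b$, as in the original proof.

### 2.2 Adaptive method

**Algorithm 1.** Each player has parameters $\beta,\gamma\in[0,1)$ and starts from $x_0$ and $m_{-1}=0$. At step $n\ge0$, the player chooses a positive diagonal matrix $\mathrm{diag}(h_{n,i})$, which may depend on the current and past samples, and sets

$$
m_n=\beta m_{n-1}+(1-\beta)g_n,\qquad
x_{n+1,i}=x_{n,i}-\frac{\alpha_n\,m_{n,i}}{(1-\gamma^{n+1})h_{n,i}}\quad(1\le i\le d).
$$

**Assumption 2.2.** For all $n$ and $i$:

- **(A1)** $h_{n+1,i}\ge h_{n,i}$.
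- **(A2)** $\mathbb E[h_{n,i}]\le H$.

The original statement and proof treat $h=\min_i h_{0,i}$ as a nonrandom positive number. We allow $h$ to be any positive constant with $h\le\min_i h_{0,i}$, which includes that case.

## 3 Main Results

### 3.1 Convergence bounds for constant learning rates

**Assumption 3.1.**

- **(C1)** $\alpha_n=\alpha>0$ for all $n$.
- **(C2)** $\mathbb E\|F(z_n)\|^2\le M^2$ for all $n$, where $M>0$.
- **(C3)** Each $x\in\mathbb R^d$ has a constant $D(x)>0$ with $(x_{n,i}-x_i)^2\le D(x)$ for all $n$ and $i$.

The error to be bounded is

$$
e_n(x)=\mathbb E\langle x_n-x,F(z_n)\rangle .
$$

We abbreviate the constants of Sato and Iiduka as

$$
V=\frac{\sigma^2}{b}+M^2,\qquad
p=\frac{\alpha}{2(1-\beta)(1-\gamma)^2h},\qquad
q=\frac{\beta}{1-\beta},
$$

$$
A(x)=\frac{d\,D(x)H}{2\alpha(1-\beta)},\qquad
R(x)=pV+q\sqrt{d\,D(x)V}.
$$

The theorems below carry their original numbers. The first is proved in Appendix A.1.

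**Theorem 3.1.** *Under Assumptions 2.1, 2.2, and 3.1, Algorithm 1 satisfies the following for each player and every $x\in\mathbb R^d$.*

*(i)* $\displaystyle\liminf_{n\to\infty}e_n(x)\le R(x)$.

*(ii)* $\displaystyle\frac1N\sum_{n=1}^N e_n(x)\le\frac{A(x)}N+R(x)$ *for every $N\ge1$.*

The proof gives slightly more. Part (ii) holds for any $N$ consecutive steps, and $(1-\gamma)^2$ can be replaced by $1-\gamma$ in the definition of $p$.

### 3.2 Number of steps as a function of batch size

Fix $x$ and put

$$
A=A(x),\qquad B=p\sigma^2,\qquad C=pM^2+q\sqrt{d\,D(x)(\sigma^2+M^2)}.
$$

Let the accuracy $\epsilon$ satisfy $\delta:=\epsilon^2-C>0$. This condition is implicit in the original statement, since the step count below must be positive.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the function*

$$
N(b)=\frac{Ab}{\delta b-B}\qquad(b>B/\delta)
$$

*is nonincreasing and convex. For each batch size $b>B/\delta$ and each integer $N\ge N(b)$, we have $\frac1N\sum_{n=1}^Ne_n(x)\le\epsilon^2$.*

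### 3.3 The critical batch size

**Theorem 3.3.** *In the setting of Theorem 3.2, $N(b)b$ is convex on $(B/\delta,\infty)$. If $\sigma>0$, its unique minimizer is*

$$
b^\star=\frac{2B}{\epsilon^2-C}.
$$

Both theorems are proved in Appendix A.2. The condition $\sigma>0$ is needed for $b^\star$ to lie in the interval. As in the original work, $b$ is a real variable here, and the quantity minimized is the cost that Theorem 3.2 shows to be sufficient.

## 4 Results on Accumulation Points

The remaining assertion in Theorem 3.1(i) of Sato and Iiduka reads as follows in our notation.

> **(P)** Some accumulation point $z^*$ of $(z_n)$ satisfies $\mathbb E\|F(z^*)\|^2\le R(\tilde x)$, where $\tilde x=x^*-F(z^*)$.

Here $x^*$ is the player's component of $z^*$. If $\tilde x$ is random, $D(\tilde x)$ denotes any constant for which the inequality in (C3) holds almost surely at $\tilde x$.

### 4.1 A quadratic counterexample

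Let $0<\alpha<2$ and $\Theta=W=1$, and take

$$
L_G=\theta^2/\alpha,\qquad L_D=w^2/\alpha,\qquad \theta_0=w_0=\alpha/2.
$$

Both players use exact gradients, the rate $\alpha$, the parameters $\beta=\gamma=0$, and $h_{n,1}=1$. Then $x_n=(-1)^n\alpha/2$ and $F(z_n)=(-1)^n$. All assumptions hold with $\sigma=0$ and $M=h=H=1$, and $R(x)=\alpha/2$ for every $x$.

The gradient has norm one at both accumulation points. Thus (P) claims that $1\le\alpha/2$, which is false. Period-two orbits on quadratics are well known; see Bock and Weiß (2022) for Adam.

The example also locates the gap in the original argument. That argument selects a subsequence for a fixed $x$ and then uses its limit for every $x$. Here

$$
e_n(x)=\alpha/2-(-1)^nx,
$$

so $x>0$ requires even indices and $x<0$ requires odd ones. At $x=0$, Theorem 3.1(i) holds with equality.

### 4.2 The exact range of validity

**Proposition 4.1.** *Let $\kappa=p+q$.*

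*(i) Under the assumptions of Theorem 3.1, if $F$ is jointly continuous in $(\theta,w)$, then some measurable accumulation point satisfies*

$$
\kappa\,\mathbb E\|F(z^*)\|^2\le R(\tilde x).
$$

*Hence (P) holds when $\kappa\ge1$, and in particular when $\beta\ge1/2$.*

*(ii) For any generator parameters $\alpha,h>0$ and $\beta,\gamma\in[0,1)$, the factor $\kappa$ in (i) cannot be increased, even for polynomial losses and exact gradients. Hence (P) has a counterexample whenever $\kappa<1$.*

*(iii) Without joint continuity, (P) has a counterexample for every choice of those parameters.*

The proof is in Appendix A.3. Joint continuity is also used, tacitly, in the original passage to the limit.

## 5 Conclusion

Tracking the slack in the boundedness assumption reduces both convergence bounds of Sato and Iiduka to one telescoping inequality. The critical batch size is then the equality case of the arithmetic–geometric mean inequality. For jointly continuous gradients, their additional assertion on accumulation points is valid for all problems exactly when $p+q\ge1$.

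## A Appendix

### A.1 Proof of Theorem 3.1

By (S2), (S3), and (C2),

$$
\mathbb E\|g_n\|^2=\mathbb E\|g_n-F(z_n)\|^2+\mathbb E\|F(z_n)\|^2\le V.
$$

Since $m_n$ is a convex combination of $0,g_0,\dots,g_n$ with nonrandom weights, $\mathbb E\|m_n\|^2\le V$, and so $\mathbb E\|m_n\|\le\sqrt V$.

Fix $x$, write $D=D(x)$, and set

$$
u_n=x_n-x,\qquad
k_{n,i}=\frac{(1-\gamma^{n+1})h_{n,i}}{\alpha},\qquad
\Phi_n=\sum_{i=1}^dk_{n,i}\,(D-u_{n,i}^2).
$$

The update reads $u_{n+1,i}=u_{n,i}-m_{n,i}/k_{n,i}$. By (A1), $k_{n,i}$ is nondecreasing in $n$, and $1/k_{n,i}\le\alpha/((1-\gamma)h)\le2(1-\beta)p$. By (C3) and (A2), $\|u_n\|\le\sqrt{dD}$ and

$$
0\le\mathbb E\Phi_n\le dDH/\alpha .
$$

Because $D-u_{n+1,i}^2\ge0$, replacing $k_{n+1,i}$ by $k_{n,i}$ cannot increase $\Phi_{n+1}$. Therefore

$$
\begin{aligned}
\Phi_{n+1}-\Phi_n
&\ge\sum_ik_{n,i}\,(u_{n,i}^2-u_{n+1,i}^2)
=2\langle u_n,m_n\rangle-\sum_i\frac{m_{n,i}^2}{k_{n,i}}\\
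&\ge2(1-\beta)\Bigl(\langle u_n,g_n\rangle-q\sqrt{dD}\,\|m_{n-1}\|-p\|m_n\|^2\Bigr),
\end{aligned}
$$

where the last step uses $m_n=(1-\beta)(g_n+q\,m_{n-1})$ and the Cauchy–Schwarz inequality.

As $u_n$ is $\mathcal F_n$-measurable, $\mathbb E\langle u_n,g_n\rangle=e_n(x)$. Taking expectations and summing gives

$$
\sum_{n=1}^N\bigl(e_n(x)-R(x)\bigr)\le\frac{\mathbb E\Phi_{N+1}-\mathbb E\Phi_1}{2(1-\beta)}\le A(x).
$$

This is (ii). Part (i) follows because the lower limit of a real sequence is at most the lower limit of its averages. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

A batch size satisfies $b\ge1$, so $R(x)\le B/b+C$. The condition $N\ge N(b)$ says that $A/N+B/b+C\le\epsilon^2$. Theorem 3.1(ii) thus gives the claimed accuracy.

With $b_0=B/\delta$ and $t=b-b_0>0$,

$$
N(b)=\frac A\delta\Bigl(1+\frac{b_0}t\Bigr),\qquad
N(b)b=\frac A\delta\Bigl(2b_0+t+\frac{b_0^2}t\Bigr).
$$

Both functions are convex, and the first is nonincreasing. If $\sigma>0$, then $b_0>0$, and $t+b_0^2/t\ge2b_0$ with equality exactly at $t=b_0$, that is, at $b=2B/\delta$. ∎

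### A.3 Proof of Proposition 4.1

**(i)** By (C3) and continuity, the sequence $y_n=(\|F(z_n)\|,z_n)$ is bounded. Let $y^*$ be the lexicographically least point of its compact set $K$ of accumulation points. Then $y^*=(\|F(z^*)\|,z^*)$, where $z^*$ is an accumulation point of $(z_n)$ and $\|F(z^*)\|=\liminf_n\|F(z_n)\|$.

The coordinates of $y^*$ are measurable by induction on $j$, since

$$
y_j^*=\sup_{t\in\mathbb N}\ \liminf_{n\to\infty}\Bigl(y_{n,j}+t\sum_{i<j}|y_{n,i}-y_i^*|\Bigr).
$$

To check this formula, note that the lower limit is the minimum of $y_j+t\sum_{i<j}|y_i-y_i^*|$ over $y\in K$, so it is at most $y_j^*$. As $t\to\infty$, any accumulation point of the minimizers agrees with $y^*$ in the first $j-1$ coordinates. Its $j$th coordinate is therefore at least $y_j^*$, which gives the reverse inequality.

Let $r=\mathbb E\|F(z^*)\|^2$. Fatou's lemma gives $r\le M^2\le V$. Passing to the limit in (C3) gives $\|F(z^*)\|^2=\|x^*-\tilde x\|^2\le dD(\tilde x)$, so $r\le dD(\tilde x)$ as well. Hence

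$$
(p+q)r\le pV+q\sqrt{dD(\tilde x)V}=R(\tilde x).
$$

**(ii)** Take $\Theta=W=1$, exact gradients, and

$$
L_G=\theta w,\qquad L_D=w^3/3+w^2-w,\qquad\theta_0=w_0=0.
$$

Let the discriminator run gradient descent with unit step, so that $(w_n)=(0,1,-1,1,-1,\dots)$. For the generator, take $h_{0,1}=h$ and $h_{n,1}=H\ge h$ for $n\ge1$. Then $g_n=w_n$ and $m_0=0$, and we may take $M=V=1$.

The sums $S_n=\sum_{j=0}^nm_j$ obey $S_n=\beta S_{n-1}+(1-\beta)\sum_{j=0}^nw_j$, so they lie in $[0,1]$. The step sizes $a_n=\alpha/((1-\gamma^{n+1})H)$, $n\ge1$, are nonincreasing. Thus $\theta_1=0$ and, for $n\ge1$,

$$
-\theta_{n+1}=\sum_{j=1}^na_jm_j=a_nS_n+\sum_{j=1}^{n-1}(a_j-a_{j+1})S_j\in[0,a_1].
$$

All assumptions therefore hold, with $D(\theta)=\max\{\theta^2,(\theta+a_1)^2\}$ for the generator. Every accumulation point has $|F(z^*)|=1$ and $\theta^*\in[-a_1,0]$. It follows that $D(\tilde\theta)\le(1+a_1)^2$ and

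$$
R(\tilde\theta)\le\kappa+qa_1.
$$

Since $a_1\to0$ as $H\to\infty$, no factor larger than $\kappa$ is valid.

**(iii)** Again take $\Theta=W=1$ and exact gradients. Let the discriminator run unit-step gradient descent on $L_D=w^2/4$ from $w_0=1$, so that $w_n=2^{-n}$. For $c\ge1$, define $L_G(\theta,0)=c\theta$ and $L_G(\theta,w)=0$ for $w\ne0$.

With $\theta_0=0$ and $h_{n,1}=h$, the generator never moves. All assumptions hold, with $M=1$ and $D(\theta)=\max\{1,\theta^2\}$ for the generator. The only accumulation point is $(0,0)$, where (P) reads $c^2\le p+qc$. This fails for large $c$. ∎
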